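# On the smoothness of prediction error costs: a proof by inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro, Tiels, Umenberger, Schön and Aguirre bounded the growth, with the simulation length, of the Lipschitz constants of a prediction error cost and of its gradient. We give a short proof of their theorem. Simulating a model amounts to inverting the map that lists the violations of its state equation. A single induction bounds the gain of this inverse by a geometric sum $\kappa$, and the same bound applies to the linearized map. The two Lipschitz constants are then $\mathcal O(\kappa)$ and $\mathcal O(\kappa^3)$, which settles the contractive, marginal and expanding cases together. An appendix, not needed for the proof, determines the exact worst-case rates.

## 1 Introduction

A dynamic model is commonly fitted by running it along a data record and minimizing the mismatch between its predictions and the measurements. When the model has an internal state, a change in the parameters is carried through the whole record, and the cost can become very irregular. The main theorem of Ribeiro et al. [1] quantifies this effect in terms of the record length $N$ and the Lipschitz constant $L_h$ of the state transition.

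The difficult half of that theorem concerns the gradient. In [1], the derivatives of the predictions are expanded into sums of matrix products, and the variation of each product is estimated factor by factor. The version for recurrent neural networks [2] also propagates derivatives forward in time. The contractive case had been treated in [3], and related estimates for other iterated maps appear in [4], [5].

Here we treat the whole trajectory as the solution of one equation. The derivative of this equation has a Lipschitz constant independent of $N$, so the simulation length enters only when the equation is inverted. One estimate for the inverse then gives both halves of the theorem.

The tools are known. Regarding the states as unknowns tied by constraints is the idea of multiple shooting [6], [1], and these constraints are differentiated implicitly in [7]. Lemma 2 below is the classical discrete Gronwall estimate. In a study of parallel simulation with fixed parameters, Gonzalez et al. [8, Theorems 2 and 3] bound the inverse Jacobian of the stacked state equations by a geometric sum and observe that this Jacobian is Lipschitz. In bilevel optimization, Ghadimi and Wang [9, Lemma 2.2] obtain a cubic smoothness constant from the formula for a difference of inverses. Our contribution is to combine these ideas into a proof of the theorem of [1], which to our knowledge has not been done. None of the cited results is assumed.

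## 2 Prediction error methods

### 2.1 Model and cost function

Given measured outputs $y[k]$ and regressors $z[k]$, made of inputs and past outputs, consider
$$
x[k]=h(x[k-1],z[k];\theta),\qquad \hat y[k]=g(x[k],z[k];\theta),\qquad x[0]=x_0. \tag{1}
$$
The cost is the following function of $p=(x_0,\theta)\in\mathbb R^n$:
$$
V(p)=\frac1N\sum_{k=1}^N\|y[k]-\hat y[k]\|^2. \tag{2}
$$

Let $\Omega=\Omega_x\times\Omega_z\times\Omega_\theta$ be compact and convex, and put $K=\Omega_x\times\Omega_\theta$. For $s=(x,\theta)$ we write $h_k(s)=h(x,z[k];\theta)$ and $g_k(s)=g(x,z[k];\theta)$.

We call $p$ *confined* if $(x[k],\theta)\in K$ for $0\le k\le N$. The confined points need not form a convex set, so we always compare two of them directly.

### 2.2 Conventions

Vectors carry the Euclidean norm, and linear maps carry induced norms. We make explicit three conventions on which the proof in [1] also relies.

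1. Lipschitz constants refer to $(x,\theta)$ and are uniform in $z$.

2. When Jacobians are assumed to exist and to be Lipschitz, they satisfy $\|Dh_k\|\le L_h$ and $\|Dg_k\|\le L_g$ on $K$, where $L_h,L_g$ are the Lipschitz constants of $h,g$. This is automatic if $K$ has an interior point.

3. The measurements, and the predictions along one trajectory that remains in $\Omega$, are bounded independently of $k$. This is automatic if $g$ is continuous on $\Omega$ and $y[k]$ is part of $z[k+1]$. Some such bound is necessary, as $g=\theta$, $y[k]=k$ shows.

Since $g_k$ varies by at most $L_g\operatorname{diam}K$ on $K$, the third convention gives a constant $R$, independent of $N$, such that
$$
\|g_k(s)-y[k]\|\le R\qquad\text{for all } s\in K \text{ and all } k. \tag{3}
$$

## 3 Smoothness of the cost function

**Theorem 1** (Ribeiro et al. [1, Theorem 1]). *Suppose that $h$ and $g$ have Lipschitz constants $L_h$ and $L_g$ on $\Omega$, that every $z[k]$ lies in $\Omega_z$, and that $\Omega$ contains an invariant set for some $(x_0,\theta)$. On the set of confined points, the following hold.*

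*(a) The cost $V$ has a Lipschitz constant*
$$
L_V=\begin{cases}\mathcal O(L_h^{2N})&\text{if }L_h>1,\\ \mathcal O(N)&\text{if }L_h=1,\\ \mathcal O(1)&\text{if }L_h<1.\end{cases}
$$

*(b) If the Jacobians of $h$ and $g$ have Lipschitz constants $L_h'$ and $L_g'$ on $\Omega$, then $\nabla V$ has a Lipschitz constant*
$$
L_V'=\begin{cases}\mathcal O(L_h^{3N})&\text{if }L_h>1,\\ \mathcal O(N^3)&\text{if }L_h=1,\\ \mathcal O(1)&\text{if }L_h<1.\end{cases}
$$

**Proof.** Put
$$
\kappa=1+L_h+\dots+L_h^N,\qquad a=2RL_g,\qquad b=2(L_g^2+RL_g').
$$
Section 4 shows that one may take
$$
L_V=a\kappa,\qquad L_V'=b\kappa^2+aL_h'\kappa^3. \tag{4}
$$
In the three cases, $\kappa$ is $\mathcal O(L_h^N)$, $N+1$ and $\mathcal O(1)$, respectively. ∎

Informally, each factor in $\kappa^3$ is one passage through the dynamics. Two perturbations of $p$ are each amplified by at most $\kappa$. Their interaction through the curvature of $h$ disturbs the state equation, and this disturbance is amplified once more.

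## 4 Proof of the bounds

### 4.1 Preliminary result

For a sequence $S=(s_0,\dots,s_N)$ of vectors in $\mathbb R^n$, let $\|S\|=\max_k\|s_k\|$.

**Lemma 2.** *Let $X\subseteq\mathbb R^n$, let $f_1,\dots,f_N:X\to\mathbb R^n$ be $L_h$-Lipschitz, and define*
$$
F(S)=\big(s_0,\ s_1-f_1(s_0),\ \dots,\ s_N-f_N(s_{N-1})\big). \tag{5}
$$
*Then $\|S-W\|\le\kappa\|F(S)-F(W)\|$ for all $S,W\in X^{N+1}$.*

**Proof.** With $\varepsilon=\|F(S)-F(W)\|$, we have $\|s_0-w_0\|\le\varepsilon$ and $\|s_k-w_k\|\le\varepsilon+L_h\|s_{k-1}-w_{k-1}\|$. By induction, $\|s_k-w_k\|\le(1+L_h+\dots+L_h^k)\varepsilon$. ∎

### 4.2 Proof of Theorem 1 (a)

In (5), take $X=K$ and $f_k=(h_k,0)$. Let $S(p)$ be the trajectory $\big((x[k],\theta)\big)_{k=0}^N$. Equations (1) and (2) become
$$
F(S(p))=Ep,\qquad V(p)=C(S(p)), \tag{6}
$$
where
$$
Ep=\big(p,(0,\theta),\dots,(0,\theta)\big),\qquad C(S)=\frac1N\sum_{k=1}^N\|g_k(s_k)-y[k]\|^2.
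$$
The linear map $E$ has norm one. By (3), each squared error is $a$-Lipschitz on $K$, so their average $C$ is $a$-Lipschitz on $K^{N+1}$.

Let $p,q$ be confined, with trajectories $S=S(p)$ and $W=S(q)$. Lemma 2 and (6) give
$$
\|S-W\|\le\kappa\|p-q\|. \tag{7}
$$
Hence $|V(p)-V(q)|\le a\kappa\|p-q\|$. ∎

### 4.3 Proof of Theorem 1 (b)

The derivatives of $C$ and $F$ in a direction $U=(u_0,\dots,u_N)$ are
$$
\begin{aligned}
DC(S)U&=\frac2N\sum_{k=1}^N\big(g_k(s_k)-y[k]\big)^{T}Dg_k(s_k)\,u_k,\\
DF(S)U&=\big(u_0,\ u_1-Df_1(s_0)u_0,\ \dots,\ u_N-Df_N(s_{N-1})u_{N-1}\big).
\end{aligned}
$$
Thus, on $K^{N+1}$, the derivative $DC$ is bounded by $a$ and is $b$-Lipschitz, while $DF$ is $L_h'$-Lipschitz.

The square matrices $A=DF(S)$ and $B=DF(W)$ are themselves maps of the form (5), built from linear maps of norm at most $L_h$. By Lemma 2 they are invertible, with $\|A^{-1}\|,\|B^{-1}\|\le\kappa$.

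The map $p\mapsto S(p)$ is differentiable by the chain rule. Differentiating (6) gives $DV(p)=DC(S)A^{-1}E$, and likewise $DV(q)=DC(W)B^{-1}E$. Since $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$,
$$
DV(p)-DV(q)=\big(DC(S)-DC(W)\big)A^{-1}E+DC(W)\,A^{-1}(B-A)B^{-1}E.
$$
Taking norms and using (7),
$$
\|\nabla V(p)-\nabla V(q)\|\le(b\kappa+aL_h'\kappa^2)\|S-W\|\le(b\kappa^2+aL_h'\kappa^3)\|p-q\|.\qquad∎
$$

## 5 Comparison with earlier proofs

Table 1 sets Section 4 beside the original argument. The main saving is in part (b), which now requires no further estimate along the time axis.

**Table 1. The steps of the two proofs.**

| Step | Proof in [1] | Section 4 |
|---|---|---|
| Distance between trajectories | Recursion | Lemma 2 |
| Size of the predictions | Growing bound $M(k)$ | Constant, by compactness |
| Sensitivities | Sums of products of Jacobians | $A^{-1}E$, bounded by Lemma 2 |
| Variation of the sensitivities | Product rule, factor by factor | One matrix identity |
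| Time-dependent auxiliary bounds | Nine | One, $\kappa$ |
| Final asymptotics | A triple sum | The cube of a geometric sum |

One can also avoid the matrix products of [1] by propagating bounds one time step at a time, as is customary for iterated maps. That route takes three recursions: for the distance between states, for the size of the sensitivities, and for the distance between sensitivities. The third is driven by the solutions of the other two. In Section 4, the first two are the same lemma and the third is not needed.

The price is that the maximum norm forgets when a perturbation occurs. Although (4) recovers the rates of [1], and improves $L_h^{2N}$ to $L_h^N$ in part (a), it is not optimal. Appendix A uses the three recursions to find the optimal rates.

## 6 Conclusion

The first components of $s_k-f_k(s_{k-1})$ are the constraints of multiple shooting with intervals of length one. In that formulation, both the cost $C$ and the constraint map $F$ are smooth uniformly in $N$. Single shooting eliminates the constraints by inverting $F$, and Theorem 1 measures the smoothness lost in this inversion.

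The squared error enters only through $a$ and $b$. The proof therefore applies to any twice continuously differentiable loss, including the cross-entropy loss of [2].

## Appendix A. Exact growth rates

Nothing in this appendix is used in the proof of Theorem 1.

**Theorem 3.** *Under the respective hypotheses of Theorem 1 (a) and (b),*
$$
L_V=\begin{cases}\mathcal O(L_h^{N}/N)&\text{if }L_h>1,\\ \mathcal O(\sqrt N)&\text{if }L_h=1,\\ \mathcal O(1)&\text{if }L_h<1,\end{cases}
\qquad
L_V'=\begin{cases}\mathcal O(L_h^{2N}/N)&\text{if }L_h>1,\\ \mathcal O(N^2)&\text{if }L_h=1,\\ \mathcal O(1)&\text{if }L_h<1.\end{cases}
$$
*For each $L_h>0$, there are a scalar model and a data sequence, both independent of $N$, that attain both orders.*

### A.1 Upper bounds

Define
$$
\sigma_k=\Big(\sum_{j=0}^kL_h^{2j}\Big)^{1/2},\qquad \tau_k=\sum_{j=1}^kL_h^{k-j}\sigma_{j-1}^2.
$$
Keep the notation of Section 4 and put $\delta=\|p-q\|$. As in [1], separating the state from the parameter gives
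$$
\|s_k-w_k\|^2\le L_h^2\|s_{k-1}-w_{k-1}\|^2+\delta^2,
$$
so $\|s_k-w_k\|\le\sigma_k\delta$.

Let $J_k(p)$ be the Jacobian of $p\mapsto(x[k],\theta)$, so that $J_0=I$. The same separation gives $\|J_k\|^2\le L_h^2\|J_{k-1}\|^2+1$, hence $\|J_k\|\le\sigma_k$.

The difference $\Delta_k=J_k(p)-J_k(q)$ satisfies $\Delta_0=0$ and
$$
\Delta_k=Df_k(s_{k-1})\Delta_{k-1}+\big(Df_k(s_{k-1})-Df_k(w_{k-1})\big)J_{k-1}(q).
$$
Thus $\|\Delta_k\|\le L_h\|\Delta_{k-1}\|+L_h'\sigma_{k-1}^2\delta$, and so $\|\Delta_k\|\le L_h'\tau_k\delta$.

Applying the bounds $a$ and $b$ to each summand of $C$ separately, we may take
$$
L_V=\frac aN\sum_{k=1}^N\sigma_k,\qquad L_V'=\frac1N\sum_{k=1}^N\big(b\sigma_k^2+aL_h'\tau_k\big). \tag{8}
$$
If $L_h>1$, then $\sigma_k^2$ and $\tau_k$ are $\mathcal O(L_h^{2k})$. If $L_h=1$, they equal $k+1$ and $k(k+1)/2$. If $L_h<1$, both are bounded. Summing gives the stated upper bounds.

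### A.2 Example attaining the bounds

Take $\Omega_x=[0,2L_h]$, $\Omega_z=[0,\pi/2]$, $\Omega_\theta=[0,1]$ and
$$
h(x,z;\theta)=L_h\big((1-e^{-x})\cos z+\theta\sin z\big),\qquad g(x,z;\theta)=x.
$$
Since $h$ maps $\Omega$ into $\Omega_x$, every point of $K$ is confined. The gradient of $h$ in $(x,\theta)$ is $L_h(e^{-x}\cos z,\ \sin z)$. It is Lipschitz, and its largest norm on $\Omega$ is $L_h$.

Choose the data $y[k]=1$ and $z[k]=\arcsin(1/\sigma_{k-1})$. At $p=0$ the trajectory is zero. At this point, let $d_k=\partial_\theta x[k]$ and $c_k=-\partial_\theta^2x[k]$. Then $d_0=c_0=0$ and
$$
d_k=L_h\big(d_{k-1}\cos z[k]+\sin z[k]\big),\qquad c_k=L_h\big(c_{k-1}+d_{k-1}^2\big)\cos z[k].
$$
In particular $c_k\ge0$. If $d_{k-1}=(\sigma_{k-1}^2-1)^{1/2}$, then $\cos z[k]=d_{k-1}/\sigma_{k-1}$, and therefore
$$
d_k=L_h\sigma_{k-1}=(\sigma_k^2-1)^{1/2}.
$$
By induction this holds for every $k\ge1$. Any Lipschitz constants of $V$ and $\nabla V$ must satisfy
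$$
L_V\ge|\partial_\theta V(0)|=\frac2N\sum_{k=1}^Nd_k,\qquad L_V'\ge\partial_\theta^2V(0)=\frac2N\sum_{k=1}^N(d_k^2+c_k).
$$

For $L_h>1$, the claimed orders follow from $d_N\ge L_h^N$. For $L_h<1$, they follow from $d_k\ge L_h$. For $L_h=1$, we have $d_k=\sqrt k$ and
$$
\sqrt k\,c_k=\sqrt{k-1}\,c_{k-1}+(k-1)^{3/2},
$$
so $c_k=k^{-1/2}\sum_{j<k}j^{3/2}\sim\frac25k^2$. The two averages then have orders $\sqrt N$ and $N^2$. This completes the proof of Theorem 3. ∎

### A.3 Unbounded state sets

The rates of Theorem 1 persist if $\Omega_x$ is unbounded, provided $p$ stays in a fixed bounded set. The derivation of (8) uses $R$ only to bound the errors along the two trajectories being compared. Comparing each of them with the reference trajectory of Section 2.2, by the first estimate of Section A.1, shows that these errors are $\mathcal O(\sigma_N)$.

Hence (8) holds with $a,b=\mathcal O(\sigma_N)$. It gives $L_V=\mathcal O(\sigma_N^2)$ and $L_V'=\mathcal O(\sigma_N^3+\sigma_N\tau_N)$. These are the rates of Theorem 1, with $N^{5/2}$ in place of $N^3$.

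## References

[1] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre, "On the smoothness of nonlinear system identification," *Automatica*, vol. 121, 109158, 2020. arXiv:1905.00820.

[2] A. H. Ribeiro, K. Tiels, L. A. Aguirre, and T. B. Schön, "Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness," in *Proc. AISTATS*, PMLR vol. 108, pp. 2370–2380, 2020. arXiv:1906.08482.

[3] J. Miller and M. Hardt, "Stable recurrent models," in *Proc. ICLR*, 2019. arXiv:1805.10369.

[4] Q. Shen et al., "Memory-efficient gradient unrolling for large-scale bi-level optimization," arXiv:2406.14095, 2024.

[5] N. Bäuerle and A. Vasileiadis, "Markov decision processes of the third kind: learning distributions by policy gradient descent," arXiv:2602.06567, 2026.

[6] H. G. Bock and K.-J. Plitt, "A multiple shooting algorithm for direct solution of optimal control problems," *IFAC Proceedings Volumes*, vol. 17, no. 2, pp. 1603–1608, 1984.

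[7] S. Massaroli, M. Poli, S. Sonoda, T. Suzuki, J. Park, A. Yamashita, and H. Asama, "Differentiable multiple shooting layers," arXiv:2106.03885, 2021.

[8] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman, "Predictability enables parallelization of nonlinear state space models," arXiv:2508.16817, 2025.

[9] S. Ghadimi and M. Wang, "Approximation methods for bilevel programming," arXiv:1802.02246, 2018.
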